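# The Worst-Case Efficiency of L-Estimators for Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest expected squared error of the fitted values, over all sample sizes and all designs with $p$ parameters, is determined up to constants for the regression quantile L-estimators of Koenker and Portnoy. The errors are i.i.d. with finite variance and a bounded density obeying a weak hazard condition. The weights are nonnegative and vanish near 0 and 1, and ties are broken lexicographically. Least squares has risk $p\sigma^2$ on every design. For the $l_1$ estimator with symmetric errors the worst case has exact order $p\log p$. In every other case, including each trimmed mean under Gaussian errors, it has exact order $p^2$. For trimmed least squares it is infinite already when $p=2$. When the errors and weights are symmetric, a simple equivariant modification of the L-estimator has risk $O(p\log p)$ on every design.

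KEYWORDS: Regression quantiles, L-estimation, least absolute deviations, leverage, finite-sample efficiency, entropy method.

## 1. Introduction

The efficiency of regression L-estimators relative to least squares is studied with no restriction on the design or the sample size, and its worst-case order is found.

Let

$$y_i=x_i\beta+u_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $x_i$ are the rows of a nonrandom $n\times p$ matrix $X$ of rank $p$ with a first column of ones. The $u_i$ are i.i.d. with distribution function $F$ and variance $\sigma^2$. The regression quantile $\hat\beta(\theta)$ of Koenker and Bassett (1978) minimizes

$$\sum_{i=1}^n\rho_\theta(y_i-x_ib),\qquad \rho_\theta(u)=\theta u^++(1-\theta)u^-. \tag{1.2}$$

If there are several minimizers, we take the one whose fitted vector $Xb$ is lexicographically least. The target is $\beta(\theta)=\beta+(F^{-1}(\theta),0,\dots,0)'$. For a probability measure $\nu$ on an interval $[\epsilon,1-\epsilon]$, $0<\epsilon<1/2$, put

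$$\tilde\beta=\int\hat\beta(\theta)\,d\nu(\theta),\qquad \beta(\nu,F)=\int\beta(\theta)\,d\nu(\theta). \tag{1.3}$$

Unit mass at $1/2$ gives the $l_1$ estimator. The uniform law on $[\alpha,1-\alpha]$ gives the regression trimmed mean.

Koenker and Portnoy (1986) proved asymptotic normality of smooth L-estimators for fixed $p$, under four conditions on the design. Their motive lay outside that theory. In simulations, the trimmed least squares estimator of Ruppert and Carroll (1980) had behaved badly with influential design points and with large $p/n$, while the regression trimmed mean was much less sensitive to such points. The two have the same limit law, so the limit law cannot explain the difference. One would like to know how much harm a design can do to an L-estimator.

We measure the harm by

$$\mathcal R_p(\nu,F)=\sup_{n,\,X}\;E\|X(\tilde\beta-\beta(\nu,F))\|^2 . \tag{1.4}$$

The corresponding risk of least squares is $p\sigma^2$ for every $X$. Under condition F of Section 2 we prove that

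$$\mathcal R_p(\nu,F)\asymp\begin{cases}p\log(2p)&\text{if }\nu\{1/2\}=1\text{ and }F\text{ is symmetric},\\ p^2&\text{otherwise},\end{cases} \tag{1.5}$$

with constants depending only on $F$ and $\nu$. Thus, for symmetric errors, no design makes the $l_1$ estimator worse than least squares by more than a factor of order $\log p$. Some designs do cost that factor. No other estimator in the class comes close to this guarantee, although every one of them, unlike trimmed least squares, has a finite worst case.

In the location model, Hodges and Lehmann (1956) obtained the lower bound $1/3$ for the asymptotic efficiency of the sign test, and hence of the median, at symmetric unimodal laws. Bassett and Koenker (1978) carried the efficiency of the median over to regular designs with fixed $p$. Welsh (1989), He and Shao (2000) and Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) allow $p$ to grow, under restrictions on its rate and on the rows of $X$. El Karoui, Bean, Bickel, Lim and Yu (2013) treat $p$ proportional to $n$ for random designs. Lei, Bickel and El Karoui (2018) treat a class of fixed designs, with strongly convex losses.

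The closest work in spirit is that of Madrid Padilla and Chatterjee (2022), who bound the risk of constrained quantile estimators in the loss $\sum\min(v_i^2,|v_i|)$. That loss discounts large errors in individual fitted values. In it, all the estimators (1.3) have risk $O(p)$ by Lemma 2.1, so the distinction in (1.5) is invisible. We know of no earlier determination of (1.4) for any of these estimators.

Section 2 proves the upper bounds. The main step is to round off the corner of $|r|$ over a width of about $\lambda$. For the rounded criterion, symmetry yields an exponential inequality with rate $\lambda$. Errors of size $(\log p)/\lambda$ in the $l_1$ fit are then controlled by a second difference in $\lambda$ of the minimum value, and these differences telescope. Section 3 constructs the extremal designs, and then treats trimmed least squares and a modified L-estimator.

## 2. Design-Free Risk Bounds for Regression Quantiles

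There are no design conditions. The errors are required to satisfy:

F: $F$ has finite variance and a bounded density $f$, and for some $K$ and all $x$,
$$\min\{F(x),1-F(x)\}\le K(1+|x|)f(x).$$

This holds for all log-concave laws, all finite mixtures of normals, and Student's $t$ with more than two degrees of freedom. In this section $c$ and $C$ denote positive constants depending only on $F$ and $\epsilon$.

Fix $\theta\in[\epsilon,1-\epsilon]$. By equivariance we take $\beta(\theta)=0$, so that $y_i=u_i-F^{-1}(\theta)$. Let $G$ and $g$ be the distribution function and density of $y_i$. Choose the unit of measurement so that $\epsilon/2\le G\le1-\epsilon/2$ on $[-1,1]$ for every such $\theta$. Then

$$c\le g\le C\ \text{ on }[-1,1],\qquad \min(G,1-G)(x)\le C(1+|x|)g(x),\qquad Ey_i^2\le C. \tag{2.1}$$

Let $V$ be any subspace of $\mathbf R^n$ of dimension at most $p$. In the application it is the column space of $X$. Put

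$$\ell(y,v)=\rho_\theta(y-v)-\rho_\theta(y)=\rho_\theta(-v)-\min(|y|,|v|)\,I(yv>0). \tag{2.2}$$

Let $\delta$ be the lexicographically least minimizer of $\sum\ell(y_i,v_i)$ over $v\in V$, so that $\delta=X(\hat\beta(\theta)-\beta(\theta))$ in the application. Write

$$\Gamma=-\sum\ell(y_i,\delta_i)\ge0,\qquad \xi_i=\min(|y_i|,|\delta_i|),\qquad \phi(v)=\min(v^2,|v|).$$

Expectation over $y_i$ alone is denoted by $E_i$.

*Lemma 2.1* Under condition F,

$$E\Gamma+E\sum\phi(\delta_i)+E\sum\xi_i^2\le Cp. \tag{2.3}$$

Moreover, for some $C_0\ge1$ depending only on $F$ and $\epsilon$,

$$E\big[\|\delta\|^2I(\|\delta\|>C_0p)\big]\le Cp. \tag{2.4}$$

In particular $E\|\delta\|^2\le Cp^2$.

*Proof.* Fix all observations except $y_i$. Suppose $\delta_i<y_i$, and move $y_i$ to any other value above $\delta_i$. Near $\delta$ the criterion changes by a constant. If some $v$ were now preferred to $\delta$, by the criterion or by the tie rule, then by convexity points of the segment from $\delta$ to $v$ arbitrarily near $\delta$ would also be preferred. This is impossible, so $\delta$ does not move; compare Koenker and Bassett (1978, Thm. 3.5).

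The same argument applies when $\delta_i>y_i$. Hence there are $-\infty\le a_i\le a_i'\le\infty$, independent of $y_i$, such that $\delta_i=\delta_i(y_i)$ is the point of $[a_i,a_i']$ nearest to $y_i$. Almost surely no element of $V$ agrees with $y$ in more than $p$ coordinates. Therefore

$$\sum E[G(a_i')-G(a_i)]\le p. \tag{2.5}$$

The next step is an optimism identity in the manner of Efron (2004), with interpolated observations counting as degrees of freedom, as in Li, Liu and Zhu (2007). For an independent copy $y'$ of $y_i$,

$$\rho_\theta(y'-\delta_i(y_i))=\rho_\theta(y'-\delta_i(y'))+\rho_\theta(\delta_i(y')-\delta_i(y_i)),$$

because the two arguments on the right never have opposite signs. The last term has conditional mean $\frac12E|\delta_i(y')-\delta_i(y_i)|=\int_{a_i}^{a_i'}G(1-G)$. With $\bar\ell(v)=E\ell(y',v)$, it follows that

$$E\Gamma+E\sum\bar\ell(\delta_i)=E\sum\int_{a_i}^{a_i'}G(1-G)<\infty. \tag{2.6}$$

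By (2.1), $\bar\ell(v)=\int_0^v(G-\theta)\ge c\,\phi(v)$. Let $m_i=\max(|a_i|,|a_i'|)$. On at least one of the events $\{y_i\ge1\}$ and $\{y_i\le-1\}$ we have $|\delta_i|\ge m_i\wedge1$. Thus

$$(m_i\wedge1)^2\le C\,E_i\bar\ell(\delta_i). \tag{2.7}$$

For $A\ge1$, (2.1) and Chebyshev's inequality give

$$\int_{a_i}^{a_i'}G(1-G)\le CA\,[G(a_i')-G(a_i)]+(C/A)\,I(m_i>A).$$

By (2.7), for a large constant $A$ the second terms contribute at most half the left side of (2.6). Together with (2.5), this bounds the first two terms of (2.3). The third is bounded by using $\xi_i^2\le(m_i\wedge1)^2(1+y_i^2)$, independence, and (2.7).

By (2.2), replacing $y_i$ by zero lowers $\Gamma$ by an amount between $0$ and $\xi_i$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Gamma\le E\sum\xi_i^2\le Cp$.

For $S\subset\{1,\dots,n\}$, let $\Gamma_S$ be the value of $\Gamma$ computed from the observations in $S$. The preceding bounds apply to each $\Gamma_S$. Hence $\bar\Gamma=2^{-n}\sum_S\Gamma_S$ has mean and variance at most $Cp$.

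Write $\ell_i=\ell(y_i,\delta_i)$. Since $\sum\ell_i\le0$ and $\sum_S\ell_i\ge-\Gamma_S$,

$$\Big|\sum_S\ell_i-\sum_{S^c}\ell_i\Big|\le2(\Gamma_S+\Gamma_{S^c}).$$

Average over $S$ and apply Khintchine's inequality to get $(\sum\ell_i^2)^{1/2}\le6\bar\Gamma$. By (2.2), $\epsilon|\delta_i|\le|\ell_i|+\xi_i$, so

$$\epsilon\|\delta\|\le6E\bar\Gamma+6|\bar\Gamma-E\bar\Gamma|+\|\xi\|.$$

The first term is at most $Cp$, and the other two have second moments at most $Cp$. This proves (2.4). □

For the median with symmetric errors, the bound $p^2$ can be reduced almost to that of least squares.

*Theorem 2.1* Let $F$ satisfy condition F and be symmetric about its median. There is a $C$, depending only on $F$, such that for every $n$, $p$ and $X$,

$$E\|X(\hat\beta(1/2)-\beta(1/2))\|^2\le Cp\log(2p). \tag{2.8}$$

*Proof.* Take $\theta=1/2$ and $\epsilon=1/4$, and put
$$N=\min_{v\in V}\sum(|y_i-v_i|-|y_i|)=-2\Gamma.$$

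We use a twice differentiable variant of Huber's (1964) loss. Let $\chi(z)=(3+6z^2-z^4)/8$ for $|z|\le1$ and $\chi(z)=|z|$ otherwise. Set $\chi_\tau(r)=\tau\chi(r/\tau)$ for $\tau>0$ and $\chi_0(r)=|r|$. This function is jointly convex in $(r,\tau)$, is nondecreasing in $\tau$, and equals $|r|$ when $|r|\ge\tau$.

Call $(M,\pi)$ *admissible* if $M\ge1$ and $\pi$ is a continuous, piecewise $C^1$, even, nonnegative function on $[-M,M]$ with $\pi(0)=0$ and $|\pi'|\le1/2$. Let $\bar y_i$ be $y_i$ clipped to $[-M,M]$. For $w\in\mathbf R^n$ define

$$H[M,\pi](w)=\min_{v\in V}\sum\big\{\chi_{\pi(\bar y_i)}(\bar y_i-w_i-v_i)-|\bar y_i|\big\}. \tag{2.9}$$

When $w=0$, rounding can only increase the summands, and by (2.2) so can clipping. The choice $v=0$ gives zero. Hence

$$N\le H[M,\pi](0)\le0. \tag{2.10}$$

For $0<\lambda\le1/16$ set

$$M_\lambda=\frac1{16\lambda},\qquad \omega(y)=|y|^{1/2}+y^2,\qquad \pi_\lambda(y)=\lambda\big(\omega(y)-\lambda^{1/4}\big)^+,\qquad H_\lambda=H[M_\lambda,\pi_\lambda].$$

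The function $\pi_\lambda$ vanishes for $|y|\le\sqrt\lambda/4$. Leaving these small observations unrounded is what keeps $n$ out of the bounds. On $[-M_\lambda,M_\lambda]$ we have $|\pi_\lambda'|\le\lambda^{3/4}+2\lambda M_\lambda\le1/4$. Thus both $(M_\lambda,\pi_\lambda)$ and $(M_\lambda,2\pi_\lambda)$ are admissible.

Write $Z_w=H_\lambda(0)-H_\lambda(w)$. The Proposition below supplies a constant $c_0\in(0,1/2]$ such that, for each fixed $w$,

$$E\exp\{c_0\lambda(Z_w-\lambda^{3/2}p)\}\le1. \tag{2.11}$$

Lemma 2.2 below shows that, for $\lambda\le1/32$,

$$E\,H[M_\lambda,2\pi_\lambda](0)\le E\,H_{2\lambda}(0)+C\lambda^{5/4}p. \tag{2.12}$$

Let $h_i$ be the diagonal elements of the orthogonal projection on $V$, and let $\mathcal I=\{i:h_i\ge(C_0p)^{-2}\}$. Since $\sum h_i\le p$, we have $\#\mathcal I\le C_0^2p^3$. Fix $\lambda\le1/32$ and put

$$\Lambda=4\log(2p),\qquad t=\frac{8\Lambda}{c_0\lambda},\qquad k=\#\{i\in\mathcal I:|\delta_i|>t\}.$$

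Define $\hat w_i=-(t/4)\operatorname{sgn}\delta_i$ for these $k$ indices, and $\hat w_i=0$ for the others. Clip at $M_\lambda$. Since $t\ge2M_\lambda$, (2.2) gives

$$\sum\big(|\bar y_i-2\hat w_i-\delta_i|-|\bar y_i|\big)\le N+T_\lambda-kt/2,\qquad T_\lambda=2\sum(\xi_i-M_\lambda)^+.$$

In the problem defining $H_\lambda(\hat w)$, try the midpoint of $\delta$ and a minimizer for $H[M_\lambda,2\pi_\lambda](0)$. Joint convexity of $\chi_\tau(r)$ yields

$$H_\lambda(\hat w)\le\tfrac12(N+T_\lambda-kt/2)+\tfrac12H[M_\lambda,2\pi_\lambda](0).$$

Let $Q_\lambda=E(H_\lambda(0)-N)/\lambda$, which is nonnegative by (2.10). Taking expectations and using (2.12),

$$EZ_{\hat w}\ge\tfrac t4Ek-\lambda(Q_{2\lambda}-Q_\lambda)-\tfrac12ET_\lambda-C\lambda^{5/4}p. \tag{2.13}$$

For an upper bound, let $w$ range over the vectors supported on $\mathcal I$ with entries in $\{0,\pm t/4\}$. Let $k(w)$ be the size of the support. Jensen's inequality and (2.11) give

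$$E\max_w\big\{c_0\lambda(Z_w-\lambda^{3/2}p)-\Lambda k(w)\big\}\le\log\sum_we^{-\Lambda k(w)}\le2e^{-\Lambda}\,\#\mathcal I\le C/p.$$

Hence $EZ_{\hat w}\le\frac t8Ek+\lambda^{3/2}p+Ct/p$. Combine this with (2.13) and multiply by $8t$:

$$t^2Ek\le\frac{64\Lambda}{c_0}\Big\{Q_{2\lambda}-Q_\lambda+\frac{ET_\lambda}{2\lambda}+C\lambda^{1/4}p\Big\}+\frac{Ct^2}p. \tag{2.14}$$

Now let $\lambda_j=2^{-j}$, $j\ge5$, with corresponding $t_j$ and $k_j$. Sum (2.14) over those $j$ for which $t_j\le C_0p$. The differences of $Q$ telescope to at most $Q_{1/16}\le32E\Gamma\le Cp$. The terms in $\lambda_j^{1/4}p$ and $t_j^2/p$ are geometric series with sums $O(p)$. Finally,

$$\sum_jT_{\lambda_j}/\lambda_j=32\sum_i\sum_jM_{\lambda_j}(\xi_i-M_{\lambda_j})^+\le64\sum_i\xi_i^2,$$

whose mean is $O(p)$ by (2.3). Thus

$$\sum_{t_j\le C_0p}t_j^2Ek_j\le Cp\Lambda. \tag{2.15}$$

Since $|\delta_i|\le\sqrt{h_i}\,\|\delta\|$, on the event $\|\delta\|\le C_0p$ every index with $|\delta_i|>1$ belongs to $\mathcal I$. On that event, therefore,

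$$\|\delta\|^2\le t_5\sum\phi(\delta_i)+4\sum_{t_j\le C_0p}t_j^2k_j.$$

As $t_5\le C\Lambda$, the theorem follows from (2.3), (2.4) and (2.15). □

It remains to prove (2.11) and (2.12). Both rest on the behavior of (2.9) when one observation moves.

Take an admissible pair and a number $\kappa>0$. In (2.9), replace $\pi(\bar y_i)$ by $\tau_i=\pi(\bar y_i)+\kappa$ and add $\kappa\|v\|^2/2$ to the criterion. The clipped data are bounded, so the new minimum $H^\kappa$ tends to $H$ uniformly in $y$ as $\kappa\to0$. The minimizer $v$ is now unique. Put

$$r_i=\bar y_i-w_i-v_i,\qquad z_i=r_i/\tau_i,\qquad b_i=\chi'(z_i),\qquad e_i=\chi(z_i)-z_i\chi'(z_i).$$

Thus $b_i$ and $e_i$ are the partial derivatives of $\chi_\tau(r)$ in $r$ and $\tau$. Since $de=-z\,db$, the quantity $e_i$ is a 1-Lipschitz function of $b_i$, and $0\le e_i\le1-|b_i|$. The first order condition is $b-\kappa v\perp V$.

Let the columns of $U$ be an orthonormal basis of $V$. Put $\Omega=\operatorname{diag}(\chi''(z_i)/\tau_i)$ and

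$$P=\Omega^{1/2}U(U'\Omega U+\kappa I)^{-1}U'\Omega^{1/2}.$$

Then $0\le P_{ii}\le1$ and $\operatorname{tr}P\le p$, and $P_{ii}=0$ when $|z_i|\ge1$. A dot on a quantity with index $i$ denotes its derivative in $y_i$, which vanishes for $|y_i|>M$. For almost every $y_i\in(-M,M)$, the implicit function theorem gives

$$\dot v_i=P_{ii}\,(1-z_i\pi'(y_i)),\qquad \tau_i\dot z_i=(1-P_{ii})(1-z_i\pi'(y_i)).$$

These formulas have the following consequences.

(a) $0\le\dot v_i\le3/2$ and $\sum\dot v_i\le3p/2$.

(b) $b_i$ is nondecreasing in $y_i$. On the interval of $y_i\in[-M,M]$ where $|b_i|<1$, we have $0\le\tau_i\dot z_i\le3/2$, $\int\dot z_i\le2$, and $1\le2(\dot v_i+\tau_i\dot z_i)$.

(c) On the interval where $b_i=1$, the nonnegative quantity $|r_i|-\tau_i$ increases with $y_i$ at rate at least $1/2$. On the interval where $b_i=-1$, it decreases at rate at least $1/2$.

*Proposition.* Under the conditions of Theorem 2.1 there is a $c_0\in(0,1/2]$, depending only on $F$, such that (2.11) holds for all $0<\lambda\le1/16$ and $w\in\mathbf R^n$.

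*Proof.* It is enough to treat $H^\kappa$ for the pair $(M,\pi)=(M_\lambda,\pi_\lambda)$. Use superscripts $+,-,0$ for the problems with shifts $w,-w,0$. Put

$$D^\pm=H^\kappa(\pm w)-H^\kappa(0),\qquad \Delta=D^++D^-,\qquad d_i^\pm=|b_i^\pm-b_i^0|,$$

$$B_i^\pm=\chi_{\tau_i}(r_i^\pm)-\chi_{\tau_i}(r_i^0)-b_i^0(r_i^\pm-r_i^0).$$

The first order condition for $v^0$ gives $D^\pm=\sum B_i^\pm\mp\langle b^0,w\rangle+\kappa\|v^\pm-v^0\|^2/2$. Hence

$$\sum(B_i^++B_i^-)\le\Delta. \tag{2.16}$$

The function $\chi_\tau'$ is nondecreasing, has Lipschitz constant $3/(2\tau)$, and is constant on each side of $[-\tau,\tau]$. Therefore

$$B_i^\pm\ge\tau_i(d_i^\pm)^2/3,\qquad B_i^\pm\ge d_i^\pm\,(|r_i^\pm|-\tau_i)^+. \tag{2.17}$$

Let $D^\pm_{(i)}$ be the value of $D^\pm$ when $y_i$ is replaced by zero. We first show that

$$E_i\big(D^\pm-D^\pm_{(i)}\big)^2\le C\,E_i\big[B_i^\pm/\lambda+\sqrt\lambda\,\dot v_i^\pm\big]. \tag{2.18}$$

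Fix the other observations, drop the index and the sign, and regard everything as a function of $y=y_i$. By the envelope theorem, $\dot D=b-b^0+\pi'(y)(e-e^0)$ on $(-M,M)$. So $|\dot D|\le\frac32d\le3$ there, and $\dot D=0$ outside. Put $a=4\sqrt\lambda\le1$. We bound the integral of $d$ over three ranges.

*The range $a\le|y|\le1$.* For $a\le|y|\le M$ we have $\tau\ge\lambda\omega/2$, so $\omega d^2\le6B/\lambda$ by (2.17). Since $\int_0^1\omega^{-1}\le2$, the Cauchy–Schwarz inequality and (2.1) give

$$\Big(\int_a^1d\Big)^2\le\frac{12}\lambda\int_a^1B\le\frac C\lambda E_iB.$$

*The range $|y|>1$.* Let $J(y)=\int_1^{y\wedge M}d$ for $y\ge1$. Integration by parts and (2.1) give

$$\int_1^\infty J^2g=2\int_1^MJ\,d\,(1-G)\le C\Big(\int_1^\infty J^2g\Big)^{1/2}\Big(\int_1^My^2d^2g\Big)^{1/2}.$$

As $y^2\le\omega$, we obtain $\int_1^\infty J^2g\le CE_iB/\lambda$. In this range and the preceding one, negative $y$ is handled in the same way.

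*The range $|y|\le a$.* Split $[-a,a]$ into the intervals where $b=-1$, $|b|<1$ and $b=1$. On the middle interval, (b) gives $\int d\le4\int\dot v+2\int d\,\tau\dot z$. By (a), (b) and (2.17),

$$\Big(\int\dot v\Big)^2\le3a\int\dot v,\qquad \Big(\int d\,\tau\dot z\Big)^2\le\int\dot z\int d^2\tau^2\dot z\le9\int B.$$

On the interval where $b=1$, with left endpoint $y_0$, (c) and (2.17) give $B\ge d\,(y-y_0)/2$. Since $d\le2$,

$$\Big(\int d\Big)^2=2\int d(y)\Big(\int_{y_0}^yd\Big)\,dy\le4\int d(y)(y-y_0)\,dy\le8\int B.$$

The interval where $b=-1$ is similar. Because $g\ge c$ on $[-a,a]$, these bounds complete the proof of (2.18).

We now apply the entropy method. For a bounded function $W$ of independent variables, and bounded functions $W_{(i)}$ not involving the $i$th variable,

$$E[We^W]-Ee^W\log Ee^W\le\sum_iE\big[e^W\varphi(W_{(i)}-W)\big],\qquad \varphi(x)=e^x-x-1. \tag{2.19}$$

See Boucheron, Lugosi and Massart (2013, Thm. 6.6). For $A\ge1$ and $0\le s\le\lambda/(2A)$, take

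$$W_s=\frac s2(D^--D^+)-\frac{As^2}\lambda\Delta,$$

and obtain $W_{s,(i)}$ by setting $y_i=0$.

The coefficients of $D^+$ and $D^-$ in $W_s$ are at most $s$ in absolute value. Thus $W_s$ varies by at most $12sM<1$ as $y_i$ varies. In particular $\varphi(x)\le x^2$ on the relevant range, and $e^{W_s}$ may be moved in or out of $E_i$ at the cost of a constant factor. By (2.18), (2.16) and (a), the right side of (2.19) is at most

$$C_1s^2E\big[e^{W_s}(\Delta/\lambda+\sqrt\lambda\,p)\big],$$

where $C_1$ does not depend on $A$. Choose $A=\max(C_1,1)$.

Let $\psi(s)=\log Ee^{W_s}$. Since $s\,\partial_sW_s=W_s-As^2\Delta/\lambda$, the term in $\Delta$ is absorbed, and

$$s\psi'(s)-\psi(s)\le As^2\sqrt\lambda\,p.$$

Here symmetry enters. We have $D^-(y)=D^+(-y)$, so $\psi'(0)=0$. Integrating $(\psi(s)/s)'$ gives $\psi(s)\le As^2\sqrt\lambda\,p$. At $s=\lambda/(2A)$ we have $W_s=-sD^+$ and $\psi(s)\le s\lambda^{3/2}p$. Letting $\kappa\to0$ proves (2.11) with $c_0=1/(2A)$. □

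*Lemma 2.2* Under the conditions of Theorem 2.1, (2.12) holds for $0<\lambda\le1/32$.

*Proof.* For an admissible pair and fixed $v$, the function $\chi_{\pi(y)+\kappa}(y-v)-y$ has derivative $b+\pi'e-1\le0$ on $[0,M]$. The mirror statement holds on $[-M,0]$. Lowering the clipping level therefore raises the minimum:

$$H[M_\lambda,2\pi_\lambda](0)\le H[M_{2\lambda},2\pi_\lambda](0).$$

Put $\eta=\sqrt\lambda/4$. Then $0\le2\pi_\lambda(y)-\pi_{2\lambda}(y)\le\lambda^{5/4}I(|y|\ge\eta)$. The minimum $H^\kappa$ is a convex function of $(\tau_1,\dots,\tau_n)$ with gradient $(e_1,\dots,e_n)$. Hence

$$H^\kappa[M_{2\lambda},2\pi_\lambda](0)-H^\kappa[M_{2\lambda},\pi_{2\lambda}](0)\le\lambda^{5/4}\sum e_iI(|y_i|\ge\eta), \tag{2.20}$$

where all quantities now refer to the first problem on the left. It suffices to show that the sum has mean $O(p)$ when $\kappa\le\min(\lambda,1/n)$.

Let $\gamma_i=|\bar y_i|-b_i\bar y_i$, so that $\gamma_i\ge|\bar y_i|e_i$. Use the relations $\chi_{\tau_i}(r_i)=b_ir_i+\tau_ie_i$, $\langle b,v\rangle=\kappa\|v\|^2$ and $\tau_i\le|\bar y_i|/2+\kappa$. They give

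$$N\le H^\kappa=\sum(\tau_ie_i-\gamma_i)-\kappa\|v\|^2/2\le n\kappa-\tfrac12\sum\gamma_i.$$

By (2.3), $E\sum\gamma_i\le Cp$.

If $|y_i|>1$, then $e_i\le\gamma_i$. For $\eta\le y_i\le1$ we have $\tau_i\le5\lambda$ and $e_i\le1-b_i(\eta)$, and $e_i$ vanishes unless $|b_i|<1$. So (b) gives

$$\int_\eta^1e_i\,dy_i\le2\int_\eta^1\dot v_i\,dy_i+20\lambda\,(1-b_i(\eta)).$$

Since $b_i$ is nondecreasing,

$$\int_0^\eta\gamma_i\,dy_i\ge\frac{\eta^2}2(1-b_i(\eta))=\frac\lambda{32}(1-b_i(\eta)).$$

Negative $y_i$ is treated likewise. By (2.1), $E_i[e_iI(|y_i|\ge\eta)]\le CE_i(\dot v_i+\gamma_i)$. Sum over $i$, use (a), and let $\kappa\to0$ in (2.20). □

## 3. L-estimators over All Designs

The bounds of Section 2 are of the right order in every case.

*Theorem 3.1* Let $F$ satisfy condition F, and let $\nu$ be a probability measure on $[\epsilon,1-\epsilon]$ for some $\epsilon\in(0,1/2)$. There are positive constants $c$ and $C$, depending only on $F$ and $\nu$, such that for all $p\ge1$:

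(i) if $\nu\{1/2\}=1$ and $F$ is symmetric about its median, then
$$c\,p\log(2p)\le\mathcal R_p(\nu,F)\le C\,p\log(2p);$$

(ii) in all other cases,
$$c\,p^2\le\mathcal R_p(\nu,F)\le C\,p^2.$$

The lower bounds hold for every measurable rule for breaking ties.

*Proof.* The upper bound in (i) is Theorem 2.1. That in (ii) follows from Lemma 2.1 and Jensen's inequality.

A saturated design has risk at least $p\sigma^2$, so the lower bounds need be proved only for large $p$. We specify the column space $V$, which must contain the vector $\mathbf 1$, and take $\beta=0$.

*The lower bound in (i).* Center $F$ at zero. Put

$$m=\lfloor\log_8p\rfloor,\qquad L=\lfloor p/(4(m+1))\rfloor,\qquad \zeta=1/L.$$

Then $L\ge4^m$ for large $p$. For $S\subset\{1,\dots,m\}$, let $1_S\in\mathbf R^m$ be its indicator and let $s_S=2\cdot1_S-\mathbf 1$. Form a matrix $B$ with the following columns in $\mathbf R^m\times\mathbf R^m$:

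1. the $2m$ coordinate vectors;
2. the vector $B_S=(1_S,\zeta s_S)/D_S$ for each $S$ with $1\le|S|<m/2$, where $D_S=|S|+\zeta(m-1)$;
3. $L$ copies of $\frac12(1_{\{j\}},1_{\{j\}}/m)$ for each $j=1,\dots,m$, and $L$ copies of $\frac12(0,-\mathbf 1/m)$.

Let $A=[B,-B,0]$, with enough zero columns to make $n=p+2m$, and let $V=\ker A$. Then $\dim V=p$ and $\mathbf 1\in V$.

An $l_1$ residual vector $r=u-\delta$ minimizes $\|r\|_1$ subject to $Ar=Au$. Let $\tilde r$ and $\tilde u$ be the differences between the first two blocks of $r$ and of $u$. Then $\tilde r$ minimizes $\|\tilde r\|_1$ subject to

$$B\tilde r=B\tilde u=:(z,z').$$

Let $g_1,\dots,g_m,g_0$ be the sums of the entries of $\tilde u$ over the groups of columns of type 3. They are i.i.d. with mean zero and variance $\varsigma^2=2\sigma^2L$, and

$$z_j=g_j/2+\eta_j,\qquad z_j'=(g_j-g_0)/(2m)+\eta_j'.$$

Here $\eta_j$ and $\eta_j'$ have mean zero and variance at most $2\sigma^2(1+2^m)$. With probability tending to one as $p\to\infty$,

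$$\max_j(|\eta_j|\vee|\eta_j'|)\le\frac{\varsigma}{20m},\qquad \max_S|\tilde u_S|\le\varsigma,\qquad \min_j|z_j'|\ge\zeta\varsigma. \tag{3.1}$$

The first two statements follow from Chebyshev's inequality. The third holds because each $z_j'$ has a density bounded by $\sup f$, and $m\zeta\varsigma\to0$.

Suppose also that $\varsigma\le g_0\le2\varsigma$. By the central limit theorem this event has a positive limiting probability. Let $T=\{j:z_j'>0\}$. By (3.1),

$$\{j:g_j>2.1\varsigma\}\subset T\subset\{j:g_j>0.9\varsigma\}.$$

Thus $z_j\ge t:=0.4\varsigma$ for $j\in T$. By the central limit theorem and the law of large numbers, we may also assume that $m/100\le|T|<m/2$.

Let $a=(\operatorname{sgn}z,s_T)$. Columns of types 1 and 3 have $l_1$ norm at most one. A set $S\ne T$ of type 2 is not the complement of $T$, so $|\langle s_S,s_T\rangle|\le m-2$. Hence every column other than $B_T$ has inner product at most one in absolute value with $a$, while $\langle a,B_T\rangle=1+\zeta/D_T$. It follows that

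$$\|(z,z')\|_1=\langle a,B\tilde r\rangle\le\|\tilde r\|_1+(\zeta/D_T)\,|\tilde r_T|. \tag{3.2}$$

A competing solution gives $B_T$ the coefficient $D_Tt$ and represents the remainder by coordinate vectors. No coordinate changes sign, so its $l_1$ norm is

$$D_Tt+\|(z,z')\|_1-t(|T|+\zeta m)=\|(z,z')\|_1-\zeta t.$$

By (3.2), every minimizer has $|\tilde r_T|\ge D_Tt\ge m\varsigma/250$. Now $\tilde u_T-\tilde r_T$ is a difference of two coordinates of $\delta$, and $|\tilde u_T|\le\varsigma$. So, with probability bounded away from zero,

$$\|\delta\|^2\ge c\,m^2L\ge c'\,p\log p.$$

*The lower bound in (ii).* We first choose a group size $k$, a number $\kappa\in(0,\epsilon/4)$ and a set $\Theta$ with $\nu(\Theta)>0$.

If $\nu\{1/2\}<1$, take $k=2$ and $\Theta=\{\theta:|\theta-1/2|>\kappa\}$, with $\kappa$ small enough.

Otherwise $F$ is asymmetric. Take $\Theta=\{1/2\}$, and take an odd $k$ such that the median of $k$ errors has a mean different from $Eu_1$. Such a $k$ exists. If it did not, then

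$$\int_0^{1/2}\{F^{-1}(x)+F^{-1}(1-x)-2Eu_1\}\,\{x(1-x)\}^j\,dx=0\qquad\text{for all }j\ge0,$$

and the Weierstrass approximation theorem would make $F$ symmetric.

Let $L=\lfloor(p-1)/2\rfloor$. The parameters are $\mu_j,\mu_j'$ for $j\le L$, and $\gamma$. There are $k$ observations with regression value $\mu_j$ and one, with error $u_j'$, with value $\mu_j'$. Three further observations, with errors $u_1,u_2,u_3$, have values

$$\bar\mu'+z+\gamma,\qquad \bar\mu'+z-\gamma,\qquad \bar\mu'+\gamma/L^2, \tag{3.3}$$

where $\bar\mu'=L^{-1}\sum\mu_j'$ and $z=\kappa\sum(\mu_j-\mu_j')$. If $p$ is even, add one observation with a parameter of its own. This model has rank $p$ and contains $\mathbf 1$.

The contribution of (3.3) to the criterion has Lipschitz constant at most $2\kappa+3/L<\epsilon$ in $\mu_j'$, and at most $2\kappa$ in $\mu_j$. Compare these with the slopes of the remaining terms. For every $\theta\in[\epsilon,1-\epsilon]$ we get $\hat\mu_j'=u_j'$, and $\hat\mu_j$ lies within the range of its group. In particular $|\hat z(\theta)|\le\|u\|_1=O_p(L)$.

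For $\theta\in\Theta$, the same comparison shows that $\hat\mu_j$ is the group maximum if $\theta>1/2$, the minimum if $\theta<1/2$, and the median if $\theta=1/2$. The mean of each differs from $Eu_1$. By the law of large numbers, with probability tending to one,

$$|\hat z(\theta)|\ge cL\qquad\text{for all }\theta\in\Theta\cap[\epsilon,1-\epsilon]. \tag{3.4}$$

Put $a_i=u_i-L^{-1}\sum u_j'$ for $i=1,2,3$. The estimate $\hat\gamma(\theta)$ minimizes

$$\rho_\theta(a_1-\hat z-\gamma)+\rho_\theta(a_2-\hat z+\gamma)+\rho_\theta(a_3-\gamma/L^2).$$

The sum of the first two terms is constant between $a_1-\hat z$ and $\hat z-a_2$, and has slope $\pm1$ outside that interval. So $\hat\gamma(\theta)$ lies in the interval. With probability tending to one, $a_3-\gamma/L^2$ has the sign of $a_3$ throughout the interval, for all $\theta$. Then $\hat\gamma(\theta)$ is the right endpoint if $a_3>0$ and the left endpoint if $a_3<0$. In both cases

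$$\operatorname{sgn}(a_3)\,\hat\gamma(\theta)\ge|\hat z(\theta)|-|a_1|-|a_2|.$$

The sign does not depend on $\theta$, so averaging produces no cancellation. By (3.4), $|\int\hat\gamma\,d\nu|\ge c'L$ with probability tending to one. The first two fitted values in (3.3) have the same target and differ by $2\int\hat\gamma\,d\nu$. The risk is therefore at least $c''p^2$. □

*Remark.* Trimmed least squares has no finite bound. Following the definition in Koenker and Portnoy (1986), this estimator applies least squares to the observations strictly between the $\alpha$ and $1-\alpha$ regression quantile planes. Fix $n\ge6/(1-2\alpha)$, and take $x_i=(1,i)$ for $i<n$ and $x_n=(1,D)$.

When $\alpha D>n^2$, optimality in the slope forces both planes through the last observation, which is therefore discarded. Almost surely at least $n(1-2\alpha)-4\ge2$ observations remain. The estimate is then one of finitely many least squares fits that do not depend on $D$, each with a nonzero slope error almost surely. Its error at $x_n$ tends to infinity with $D$, and so does its risk.

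The regression trimmed mean, by contrast, has risk at most $Cp^2$ on every design. This gives a precise form to the difference seen in the simulations.

The excess risk in (ii) comes from large errors in individual fitted values, and Theorem 2.1 provides a way to remove it. Let $s$ be the mean absolute $l_1$ residual and let $d=X(\tilde\beta-\hat\beta(1/2))$. Obtain $d^*$ by clipping each coordinate of $d$ to $[-s,s]$, and define

$$\beta^*=\hat\beta(1/2)+(X'X)^{-1}X'd^*. \tag{3.5}$$

This estimator is equivariant under regression shifts, positive scale changes and reparameterization. Since $\|X(\beta^*-\hat\beta(1/2))\|\le\|d\|$, it stays bounded under any contamination of the responses that leaves $\tilde\beta$ and $\hat\beta(1/2)$ bounded.

*Corollary 3.1* Under the conditions of Theorem 3.1, let $F$ be symmetric about zero and $\nu$ symmetric about $1/2$. Then for every design,

$$E\|X(\beta^*-\beta)\|^2\le Cp\log(2p).$$

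Along any sequence of designs with $p^2\max_ih_i\to0$, we have $P(\beta^*=\tilde\beta)\to1$.

*Proof.* Here $\beta(\nu,F)=\beta$. The function $\phi$ is within a factor two of a convex Huber function. So (2.3) and Jensen's inequality give $E\sum\phi(d_i)\le Cp$.

Put $\bar s=\|u\|_1/n$, so that $s\le\bar s$, and put $s_0=1+2E|u_1|$. Then

$$E\|d^*\|^2\le s_0E\sum\phi(d_i)+nE[\bar s^2I(\bar s>s_0)]\le Cp+4n\operatorname{Var}\bar s\le C'p.$$

The risk bound follows from Theorem 2.1.

For the second claim, Lemma 2.1 gives $E\max d_i^2\le Cp^2\max h_i\to0$. Also $p/n\le\max h_i\to0$. With $\Gamma$ taken at $\theta=1/2$, it follows that $s=\bar s-2\Gamma/n\to E|u_1|>0$ in probability. Thus, with probability tending to one, no coordinate is clipped. □

The design conditions of Koenker and Portnoy imply $\max h_i=O(n^{-1/2})$ with $p$ fixed. In the symmetric case, therefore, $\beta^*$ inherits their limit theory wherever that theory and condition F both apply.

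The scope of these results should be kept in mind. The extremal designs contain many points of high leverage, and they do not describe typical performance. The constants have not been optimized. When (1.2) has several solutions, the upper bounds are proved only for the lexicographic rule. Signed weights and the untrimmed mean are not covered.
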